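\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{condition}{Condition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sz}[1]{\langle #1\rangle}
\newcommand{\err}{\mathsf{err}}

\title{Stable Reinforcement Learning Whenever Some Policy\\ Has a Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning with a simulator on an unbounded state space, where the goal is to keep the state from escaping. Shah, Xie and Xu gave a stable policy assuming that the discount-optimal policy has a Lyapunov function and that action gaps are bounded away from zero. These hypotheses can fail for two queues. We prove that it is enough for \emph{some} unknown policy to have such a Lyapunov function, with no assumption on gaps or rewards. If the function grows linearly, one stationary policy that knows no constant of the system is stable. Its sample cost at state $s$ is $\exp(O(\|s\|^{1+\epsilon}))$ in general and polynomial in $\|s\|$ on a lattice. We show that $\exp(O(\|s\|))$ samples do not suffice in general. Finally, under the original hypotheses with drift $-\alpha$, the optimal number of samples per step is $\Theta(\log\frac1\alpha)$, where the earlier bound was super-polynomial in $1/\alpha$.
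\end{abstract}

\section{Introduction}

We study how reinforcement learning (RL) can keep an unknown stochastic system under control when its state space is unbounded, as it is in a queueing network. Shah, Xie and Xu~\cite{SXX} formalized this goal as \emph{stability} and showed that online planning with a simulator can achieve it. Their main theorem assumes that the optimal policy of the discounted problem has a Lyapunov function with bounded increments and drift $-\alpha$. It also assumes that every suboptimal action loses at least $\Delta_{\min}>0$ in value, uniformly over the state space. We ask what remains possible when the system can merely be stabilized by some policy.

\medskip
\noindent{\bf A motivating example.} Take the two-queue system of~\cite{SXX}. Queue $i$ has length $x_i$ and receives a job with probability $\lambda_i$ in each slot. If it is nonempty and is selected for service, it loses a job with probability $\mu_i$. Suppose $\alpha=1-\lambda_1/\mu_1-\lambda_2/\mu_2>0$. Under any rule that selects a nonempty queue, the workload $x_1/\mu_1+x_2/\mu_2$ has drift $-\alpha$ away from the origin.

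Now let the reward be $1/(1+x_1+x_2)$. Jumps are bounded, so the optimal action values tend to zero as $\|x\|\to\infty$. A uniform gap would therefore force both actions to be optimal outside a finite set. There the optimal policy of~\cite{SXX}, which breaks ties uniformly, would serve each queue half of the time. If $\lambda_1/\mu_1>1/2$, the first queue would then escape with positive probability. So the hypotheses of~\cite{SXX} fail for this easily stabilized system.

\medskip
\noindent{\bf Challenges.} Better estimates of the discounted value do not address this difficulty, since nothing forces a discount-optimal policy to be stable. The learner has to build a Lyapunov function of its own. It must do so from a finite look-ahead, although an action that looks harmless within that look-ahead may cause a long excursion later. It also cannot count on seeing any state twice.

\medskip
\noindent{\bf Questions of interest.} (a) Does a Lyapunov function for an arbitrary unknown policy suffice for stable RL? (b) Can the learner do without knowledge of the system's constants? (c) How many samples per step are necessary?

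\medskip
\noindent{\bf Our contributions.} We keep the model and the definition of stability of~\cite{SXX}. Table~\ref{tab} compares the results.

\medskip
{\em Stability from any Lyapunov Function.} Our main result, Theorem~\ref{thm:1}, obtains the stability conclusion of \cite[Theorem~1]{SXX} with the gap assumption deleted and ``the optimal policy'' replaced by ``some policy''. No assumption is added. The policy has one tuning parameter. A version with no parameter keeps the state bounded in probability.

\medskip
{\em A Stationary Policy without Tuning.} If the Lyapunov function grows linearly, one fixed stationary policy is stable (Theorem~\ref{thm:2}). For comparison, the adaptive method of~\cite{SXX} allows the state to grow like $\log^2t$. Our policy can attain long-run mean norm $O(\alpha^{-1-\epsilon})$ for any fixed $\epsilon>0$, and the exponent $1$ cannot be lowered. On a lattice its long-run mean sample cost is polynomial in $1/\alpha$.

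\medskip
{\em Sharp Sample Requirements.} Under the hypotheses of \cite[Theorem~1]{SXX}, $\Theta(\log\frac1\alpha)$ samples per step are necessary and sufficient (Theorem~\ref{thm:3}). Without the gap, even a budget exponential in the norm of the state is insufficient (Theorem~\ref{thm:4}). The budgets in Theorems~\ref{thm:1} and~\ref{thm:2} therefore have to be unbounded.

\begin{table}[t]
\caption{Comparison with \cite{SXX}. Here $L$ is the Lyapunov function and $\beta\in(1,2]$ is arbitrary.}
\label{tab}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{l|l|c|c|l|l}
\toprule
& $L$ exists for & Gap & Tuning & Samples per step & Guarantee\\
\midrule
\cite{SXX}, Thm.~1 & optimal policy & yes & yes & $\alpha^{-O(\log(1/\alpha))}$ & stable\\
\cite{SXX}, Thm.~2 & optimal policy; $V^*$ Lipschitz & yes & yes & $\tilde O(\alpha^{-2d-4})$ & stable\\
\cite{SXX}, Thm.~3 & optimal policy & yes & no & eventually constant & stable, or $O(\log^2t)$ growth\\
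\midrule
Theorem~\ref{thm:1}(a) & some policy & no & yes & finite & stable\\
Theorem~\ref{thm:1}(b) & some policy & no & no & finite & bounded in probability\\
Theorem~\ref{thm:2} & some policy; linear growth & no & no & $e^{\tilde O(\|s\|^\beta)}$; polynomial on $\Z^d$ & stable, with moments\\
Theorem~\ref{thm:3} & optimal policy & yes & yes & $\Theta(\log(1/\alpha))$ & stable\\
Theorem~\ref{thm:4} & optimal policy; linear growth & no & allowed & $e^{O(\|s\|)}$ & stability impossible\\
\bottomrule
\end{tabular}}
\end{table}

\medskip
\noindent{\bf Related work.} To our knowledge, \cite{SXX} has remained the strongest result at this level of generality. Later guarantees also address optimality, but they use a known stabilizing policy~\cite{LXM,LC} or a parametric family with ergodicity assumptions~\cite{AS}. Our methods borrow sparse sampling from~\cite{KMN} and the optimization of the horizon from predictive control~\cite{MM,RH}. Appendix~\ref{app:related} gives details and further credits.

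\medskip
\noindent{\bf Organization.} Section~\ref{sec:setup} fixes the model. Section~\ref{sec:policy} presents the policies, their guarantees and the lower bounds. Appendices~\ref{app:1}--\ref{app:4} contain the proofs.

\section{Setup and Problem Statement}\label{sec:setup}

\subsection{Markov Decision Process and Online Policy}

\noindent{\bf The model.} A Markov decision process (MDP) has states $\mS$, actions $\mA$ and a Borel transition kernel $p(\cdot|s,a)$.

\begin{condition}\label{c:1}
$\mA$ is finite, and $\mS$ is an unbounded Borel subset of $\R^d$.
\end{condition}

We write $\|s\|$ for the Euclidean norm, $\sz{s}=2+\|s\|$, and $P_aF(s)=\int F(s')\,p(ds'|s,a)$. For a stationary policy $\pi$, we put $P_\pi F(s)=\sum_a\pi(a|s)P_aF(s)$. Logarithms are natural.

Rewards matter only in Section~\ref{sec:samples}. They lie in $[0,R_{\max}]$, the discount factor is $\gamma\in(0,1)$, and $V_{\max}=R_{\max}/(1-\gamma)$. Let $V^*$ and $Q^*$ be the optimal value functions, and let $\pi^*$ choose uniformly from $\mA^*(s)=\arg\max_aQ^*(s,a)$. The gap is $\Delta_{\min}=\inf\{V^*(s)-Q^*(s,a):s\in\mS,\ a\notin\mA^*(s)\}$.

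\medskip
\noindent{\bf Online policies.} At time $t$ the policy observes $s_t$ and makes a finite number $N_t$ of adaptive simulator calls. A call at $(s,a)$ returns the reward and an independent sample from $p(\cdot|s,a)$. The policy then selects $a_t$, and $s_{t+1}\sim p(\cdot|s_t,a_t)$. It may randomize and remember its history. It is \emph{stationary} if the conditional law of $a_t$, given everything before the calls at time $t$, is a fixed function of $s_t$.

\subsection{Stability}

\begin{defn}[Stability \cite{SXX}]\label{def}
A policy is stable if each $\theta\in(0,1)$ admits a bounded set $\mS(\theta)$ with two properties.
\begin{enumerate}
\item Boundedness: $\limsup_{t\to\infty}\P(s_t\notin\mS(\theta)\mid s_0=s)\le\theta$ for every $s$.
\item Recurrence: $\sup_t\E\big[\inf\{n\ge0:s_{t+n}\in\mS(\theta)\}\mid s_t=s\big]<\infty$ for every $s$.
\end{enumerate}
\end{defn}

\noindent{\bf MDPs admitting a Lyapunov function.} Condition~2 of~\cite{SXX} implies the following with $\bar\pi=\pi^*$.

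\begin{condition}\label{c:2}
There are a stationary Borel policy $\bar\pi$, a Borel function $L:\mS\to\R_+$ with bounded sublevel sets, and constants $\alpha,\nu,\nu'>0$ and $B\ge0$ such that:
\begin{enumerate}
\item for all $s,a$ and $p(\cdot|s,a)$-almost every $s'$, we have $|L(s')-L(s)|\le\nu$ and $\|s'-s\|\le\nu'$;
\item $P_{\bar\pi}L(s)\le L(s)-\alpha$ whenever $L(s)>B$.
\end{enumerate}
\end{condition}

Some state has $L(s)>B$, so $\alpha\le\nu$. Our bounds involve the quantities
\begin{gather*}
\eta=\alpha/\nu^2,\qquad \rho=e^{-\eta\alpha/2},\qquad R=\sup\{\sz{s}:L(s)\le B\},\qquad D=R+\frac{\nu'}{\alpha\eta},\\
\ell=1+B+\nu+\frac1\eta\Big(1+\log\frac1{1-\rho}\Big).
\end{gather*}
For fixed $B$ and $\nu$, we have $\ell=O(\frac1\alpha\log\frac1\alpha)$ as $\alpha\to0$.

\medskip
\noindent{\bf Problem statement.} Find a stable online policy under Conditions~\ref{c:1} and~\ref{c:2}, with access to neither $\bar\pi$ nor $L$.

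\section{Online Stable Policies}\label{sec:policy}

We first treat the general case. We then give a stationary policy for Lyapunov functions of linear growth. Last, we determine how many samples are needed with and without a gap. Ties in minimizations are broken in a fixed order.

\subsection{General Stable Policy}

\noindent{\bf Overview of policy.} For an integer $k\ge1$, let $\mK_k=\{s:\sz{s}\le k\}$ and define
\begin{equation}\label{eq:U}
U^k_0(s)=\sz{s},\qquad
U^k_n(s)=\max\Big\{\sz{s},\ \Big(1+\frac1k\Big)\Big(\min_aP_aU^k_{n-1}(s)-k\one_{\mK_k}(s)\Big)\Big\}.
\end{equation}
These are the smallest functions above $\sz{\cdot}$ that satisfy the drift inequalities
\begin{equation}\label{eq:Udrift}
\min_aP_aU^k_{n-1}\le\frac{k}{k+1}U^k_n+k\one_{\mK_k}.
\end{equation}
For large $k$, minimality keeps all of them below $De^{\eta L}$, although their definition does not involve $L$. The policy acts greedily with respect to estimates of these functions while $n$ counts down, and then restarts with a new $n$.

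The unknown $L(s_t)$ may grow during a countdown, so a restart at time $u$ may be followed by a transient of length of order $u$. We randomize the restarts so that a given late time is unlikely to lie in such a transient. Time $0$ is a restart. For $j\ge1$, the time $t_j=2^{2^j}$ is a restart with probability $1/j$, independently. Almost surely there are infinitely many restarts. The policy draws the next one in advance, so it knows the distance $n_t\ge1$ from $t$ to the first restart strictly after $t$.

\medskip
\noindent{\bf Sampling oracle.} We use sparse sampling~\cite{KMN}, merging repeated states. The inputs are a root $s$, a depth $H\ge1$ and a width $C\ge2$. To \emph{expand} a state $x$ is to draw $C$ successors of $x$ for each action $a$. We write $\hat P_aF(x)$ for the average of $F$ over these successors. The \emph{depth} of a state is the length of a shortest sampled path to it from $s$. The oracle expands each distinct state of depth less than $H$ once, in breadth-first order. It expands at most $(|\mA|C)^H$ states.

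\begin{lem}[Oracle Guarantee]\label{lem:oracle}
Assume Conditions~\ref{c:1} and~\ref{c:2}. Fix nonnegative Borel functions $F_0,\dots,F_{H-1}$ and $M$. Suppose that $F_j\le M(x)$ holds $p(\cdot|x,a)$-almost surely for all $j,a$ and all $x$ with $\|x-s\|\le\nu'(H-1)$. Then for every $\epsilon>0$, except with probability
\[
\delta(H,C,\epsilon)=2|\mA|H(|\mA|C)^He^{-2C\epsilon^2},
\]
we have $|\hat P_aF_j(x)-P_aF_j(x)|\le\epsilon M(x)$ for all $j,a$ and all expanded $x$.
\end{lem}

\noindent{\bf The policy $\Pi_k$.} At time $t$, put
\begin{equation}\label{eq:par}
n=n_t,\qquad M=2^n\big(\sz{s_t}+2n(k+t)\big),\qquad \epsilon=\frac1{2^{n+3}(k+1)M}.
\end{equation}
Let $C\ge2$ be the least integer with $\delta(n,C,\epsilon)\le1/(4(k+1)(t+1)^2M)$. Run the oracle from $s_t$ with depth $n$ and width $C$. Compute $\hat U^k_j$ at the states of depth at most $n-j$ by using $\hat P_a$ in \eqref{eq:U}. Play an action minimizing $\hat P_a\hat U^k_{n-1}(s_t)$.

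\medskip
\noindent{\bf The self-tuned policy $\Pi$.} At each restart $u$, compute $\hat U^k_{n_u}(s_u)$ as above for $k=1,\dots,u+1$. Select the least $k$ whose estimate is at most $\exp(u^{3/2})$, or $k=1$ if there is none. Follow $\Pi_k$, with fresh samples, until the next restart.

\subsubsection{Stability Guarantees}

\begin{thm}\label{thm:1}
Assume Conditions~\ref{c:1} and~\ref{c:2}, and let $k_0=\big\lceil\max\{(1-\rho)^{-1},\,De^{\eta(B+\nu)}\}\big\rceil$.
\begin{enumerate}
\item[(a)] For every $k\ge k_0$, the policy $\Pi_k$ is stable. From every initial state,
\begin{equation}\label{eq:tight}
\limsup_{t\to\infty}\P(\sz{s_t}>y)\le\frac{2k(k+1)}y\qquad\text{for all }y>0.
\end{equation}
\item[(b)] The policy $\Pi$ satisfies \eqref{eq:tight} with $k=k_0$, and hence has the Boundedness property.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:1}. These policies make finitely many calls at each step, but the number grows very quickly with time. We do not claim the uniform Recurrence property for $\Pi$. The next policy removes both drawbacks under a growth condition.

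\subsection{Stationary Stable Policy without Tuning}

\noindent{\bf The purpose.} We want a policy that needs no constant of the MDP and whose effort depends only on the current state.

\begin{condition}\label{c:3}
For some $\kappa\ge1$, the function of Condition~\ref{c:2} satisfies $\kappa^{-1}\sz{s}\le1+L(s)\le\kappa\sz{s}$ for all $s$.
\end{condition}

Only the upper bound is a restriction. A linear lower bound, which is Condition~4 of~\cite{SXX}, already follows from Condition~\ref{c:2} by Lemma~\ref{lem:drift}(ii) below. The workload in our example satisfies Condition~\ref{c:3} with $\kappa$ depending only on $\mu_1$ and $\mu_2$.

\medskip
\noindent{\bf Overview of policy.} Fix any integer $q\ge6$ and any $\beta\in(1,2]$. Every choice gives stability, and the choice affects only the quantitative bounds. Define
\begin{equation}\label{eq:J}
c(s)=\sz{s}^{q-2},\quad J_0(s)=\sz{s}^q,\quad J_h=c+\min_aP_aJ_{h-1},\quad W(s)=\min_{h\ge0}\big\{h^{q/\beta}+J_h(s)\big\}.
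\end{equation}
Far from the origin, the terminal cost $\sz{s}^q$ exceeds the cost of returning, so the best horizon is positive. Shortening that horizon by one step then gives $W$ a negative drift. Since $W(s)\le\sz{s}^q$, the best horizon is also at most $\sz{s}^\beta$, so a look-ahead of known length suffices.

At state $s$, with $r=\sz{s}$, the policy $\pi_{q,\beta}$ runs the oracle with $H=\lfloor r^\beta\rfloor$ and $C=\lceil r^{15}\rceil$. It computes $\hat J_h$ at the states of depth at most $H-h$ by using $\hat P_a$ in \eqref{eq:J}. It then plays the action in a minimizer of
\[
\hat G(h,a)=h^{q/\beta}+c(s)+\hat P_a\hat J_{h-1}(s),\qquad 1\le h\le H,\ a\in\mA.
\]

\subsubsection{Stability Guarantees}

\begin{thm}\label{thm:2}
Under Conditions~\ref{c:1}--\ref{c:3}, the stationary policy $\pi_{q,\beta}$ is stable. Let $\chi=\frac{q}{(q-4)(\beta-1)}$. There is a constant $K$, depending only on $q,\beta,\kappa,\nu,\nu',|\mA|,d$, such that from every initial state:
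\begin{enumerate}
\item[(a)] $\limsup_{t\to\infty}\E\sz{s_t}^m\le K\ell^{m\chi}$ for $1\le m\le q-5$;
\item[(b)] $\log N_t\le K\sz{s_t}^\beta\log\sz{s_t}$;
\item[(c)] if $\mS\subseteq\Z^d$, then $N_t\le K\sz{s_t}^{2d+15}$, and for $q\ge2d+20$ also $\limsup_{t\to\infty}\E N_t\le K\ell^{(2d+15)\chi}$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:2}. Take $\beta=2$ and let $\alpha\to0$ with the other constants fixed, as in heavy traffic. Part (a) bounds the long-run mean norm by $O\big((\frac1\alpha\log\frac1\alpha)^{q/(q-4)}\big)$. No exponent below $1$ is possible, because the reflected $\pm1$ random walk with drift $-\alpha$ has stationary mean $(1-\alpha)/(2\alpha)$.

\subsection{Sample Requirements with and without a Gap}\label{sec:samples}

\noindent{\bf The purpose.} We now return to the setting of \cite[Theorem~1]{SXX} and determine what the gap contributes.

\begin{condition}\label{c:4}
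Condition~\ref{c:2} holds with $\bar\pi=\pi^*$, and $\Delta_{\min}>0$.
\end{condition}

\noindent{\bf Overview of policy.} We use the following guarantee of~\cite{KMN}, in the form of \cite[Lemma~1]{SXX}. For $\delta\in(0,1)$ and any state $s$, sparse sampling returns $\hat Q$ with $\max_a|\hat Q(s,a)-Q^*(s,a)|\le2V_{\max}\delta$ with probability at least $1-\delta$. It makes at most $N_0$ calls, where $N_0$ depends only on $\delta,\gamma,|\mA|$.

Let $\Delta=\min\{\Delta_{\min},V_{\max}\}$ and $\delta=\Delta/(10V_{\max})$. At state $s$, the \emph{voting policy} makes $\lceil4\log(4\nu/\alpha)\rceil$ independent runs. Each run votes for the set of actions whose estimate is within $\Delta/2$ of its largest estimate. The policy plays uniformly from the set with the most votes.

\subsubsection{Stability Guarantees and Lower Bounds}

\begin{thm}\label{thm:3}
\begin{enumerate}
\item[(a)] Under Conditions~\ref{c:1} and~\ref{c:4}, the voting policy is stationary and stable, and $N_t\le N_0\lceil4\log(4\nu/\alpha)\rceil$.
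\item[(b)] Fix $\gamma\in(0,1)$ and $\alpha\in(0,1/8)$. There is a family of two-action MDPs satisfying Conditions~\ref{c:1}--\ref{c:4}, with $R_{\max}=\nu=1$, $\nu'=2$, $B=0$ and $\Delta_{\min}\ge\gamma/4$, for which the following holds. If on every member a policy is stable and satisfies $\E\sum_{t<T}N_t\le NT$ for all $T$, then $N\ge\log\frac1{8\alpha}$.
\end{enumerate}
\end{thm}

Part (a) applies standard confidence amplification, and part (b) shows that its dependence on $\alpha$ is optimal. Without the gap the cost is far larger, even when the optimal policy is the one with the Lyapunov function.

\begin{thm}\label{thm:4}
Fix $\gamma\in(0,1)$ and $K\ge1$. Suppose that on every history a policy satisfies
\[
N_t\le\exp\Big(K\max_{u\le t}\sz{s_u}+\frac t{128}\Big).
\]
Then there is a two-action MDP satisfying Conditions~\ref{c:1}--\ref{c:3}, with $\bar\pi=\pi^*$, $\alpha=1$, $\nu=3$, $\nu'=2$, $B=0$ and $\kappa=384K$, on which the policy is not stable. From some initial state, $\|s_t\|$ grows linearly with probability at least $1/2$.
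\end{thm}

Together with Theorem~\ref{thm:2}(b), this locates the threshold for budgets of the form $\exp(O(\sz{s}^b))$ under Conditions~\ref{c:1}--\ref{c:3}. They suffice for every $b>1$, and no budget $\exp(K\sz{s})$ suffices for all such MDPs. The proofs are in Appendices~\ref{app:3} and~\ref{app:4}.

\section{Conclusion}

A Lyapunov function with bounded increments for any one policy is enough for stable RL with a simulator. An action gap is not needed for stability, but it changes the cost: with a gap the cost is logarithmic in $1/\alpha$, and without one it can be exponential in the size of the state. Our gap-free policies ignore rewards, and we make no claim about their discounted value. We leave open whether uniform Recurrence is achievable with neither tuning nor a growth condition, and what the best polynomial cost on a lattice is.

\appendix

\section{Related Work}\label{app:related}

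Several papers after~\cite{SXX} take stability as an input. Liu, Xie and Modiano~\cite{LXM} learn on a finite region and apply a known stabilizing policy outside it. Dai and Gluzman~\cite{DG} improve an initial stable policy. Lu and Chen~\cite{LC} prove nearly matching sample bounds for countable MDPs, given a potential function and a stabilizing policy. Adler and Subramanian~\cite{AS} bound Bayesian regret in parametric families under ergodicity assumptions. Pavse et al.~\cite{Pavse} need neither a simulator nor a stable initial policy. They prove that their cost shaping preserves optimal policies and demonstrate stabilization experimentally.

When the model is known, using an optimal cost as a Lyapunov function is classical. For stochastic systems, Chatterjee and Lygeros~\cite{CL} obtain stability of receding horizon control from suitably selected costs. Moldenhauer et al.~\cite{Mold} obtain semi-global practical recurrence by adjusting the discount factor. Treating the horizon as a decision variable, as in \eqref{eq:J}, is an idea from variable-horizon control~\cite{MM,RH}, where a terminal set is supplied. We have no such set, and we compute all values from samples.

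Lemma~\ref{lem:drift} is a form of Hajek's drift estimate~\cite{Hajek}. The supermartingale in Appendix~\ref{app:2} is a standard device for polynomial drift~\cite{JR,DFMS}. Amplification by repetition is classical~\cite{JVV}, and gap-dependent bounds for a single planning problem appear in~\cite{Jonsson}. Theorem~\ref{thm:3}(b) uses the change-of-measure method of bandit theory~\cite{LS}.

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}

We state three lemmas, derive the theorem from them, and then prove the lemmas. Conditions~\ref{c:1} and~\ref{c:2} hold throughout.

\begin{lem}\label{lem:drift}
The policy $\bar\pi$ has the following properties.
\begin{enumerate}
\item[(i)] $P_{\bar\pi}e^{\eta L}\le\rho e^{\eta L}+e^{\eta(B+\nu)}\one\{L\le B\}$.
\item[(ii)] $\sz{x}\le R+\nu'L(x)/\alpha\le De^{\eta L(x)}$ for every $x$.
\item[(iii)] Under $\bar\pi$ from $x$, $\big(\E(1+L(s_t))^q\big)^{1/q}\le(L(x)-\alpha t/2)_++2q\ell$ for all integers $q\ge1$.
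\item[(iv)] $\bar\pi$ is stable.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:dom}
If $k\ge k_0$, then $U^k_n\le De^{\eta L}$ for all $n$.
\end{lem}

Let $\mF_t$ contain all restart times and everything that precedes the oracle run used to choose $a_t$. For $\Pi$, this includes the current choice of $k$. Put $\sigma_k=1-\frac1{2(k+1)}$.

\begin{lem}\label{lem:step}
Let $k\ge1$ and $k+t\ge\nu'$, and write $n=n_t$. A step of $\Pi_k$ at time $t$ satisfies
\[
\E[U^k_{n-1}(s_{t+1})\mid\mF_t]\le\sigma_kU^k_n(s_t)+k\one_{\mK_k}(s_t).
\]
Moreover, an oracle run with the parameters of $\Pi_k$ gives $|\hat U^k_n(s_t)-U^k_n(s_t)|\le1$ with conditional probability at least $1-(t+1)^{-2}$.
\end{lem}

Let $u\le v$ be determined by the restart times, with no restart in the open interval $(u,v)$. Then $n_i=n_u-(i-u)$ for $u\le i<v$. Suppose $k+u\ge\nu'$, which is automatic for $k\ge k_0$ because $k_0\ge D\ge\nu'$. Iterating Lemma~\ref{lem:step} and using $U^k_n\ge\sz{\cdot}\ge1$ gives
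\begin{align}
\E[\sz{s_v}\mid\mF_u]&\le\sigma_k^{v-u}U^k_{n_u}(s_u)+2k(k+1),\label{eq:it1}\\
\P(s_i\notin\mK_k\text{ for }u\le i<v\mid\mF_u)&\le\sigma_k^{v-u}U^k_{n_u}(s_u).\label{eq:it2}
\end{align}
For \eqref{eq:it2}, multiply the inequality at time $i$ by the indicator that $s_u,\dots,s_i\notin\mK_k$. This removes the additive term.

\medskip
\noindent{\bf Boundedness in (a).} Let $u=u(t)$ be the last restart at or before $t$. Suppose $t_j\le t<t_{j+1}$ with $j\ge2$. Unless $t_j$ is a restart, $u\le t_{j-1}\le\sqrt t$. Hence $\P(u>\sqrt t)\le1/j\to0$. Bounded increments give $L(s_u)\le L(s_0)+\nu u$. On $\{u\le\sqrt t\}$, Lemma~\ref{lem:dom} and \eqref{eq:it1} therefore yield
\[
\E[\sz{s_t}\mid\mF_u]\le\sigma_k^{t-\sqrt t}De^{\eta(L(s_0)+\nu\sqrt t)}+2k(k+1).
\]
The first term tends to zero, and Markov's inequality gives \eqref{eq:tight}. We take $\mS(\theta)=\{s:\sz{s}\le2k(k+1)/\theta\}$, which contains $\mK_k$.

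\medskip
\noindent{\bf Recurrence in (a).} Fix $t$ and let $T=\inf\{n\ge0:s_{t+n}\in\mK_k\}$. If $t+o$ and $t+o'$ are restarts with $1\le o<o'$, then $t+o'\ge(t+o)^2\ge t+o^2$. So for each integer $m\ge2$, at most one restart lies in $(t+m^2,t+m^4)$. There is thus an $\mF_t$-measurable $y\in\{m^2,m^3\}$ such that $(t+y,t+my)$ contains no restart. By \eqref{eq:it2} and Lemma~\ref{lem:dom},
\[
\P(T\ge m^4\mid\mF_t)\le De^{\eta L(s_t)}\big(\sigma_k^{m-1}e^{\eta\nu}\big)^y.
\]
Choose $m_0\ge2$ with $\sigma_k^{m_0-1}e^{\eta\nu}\le e^{-1}$. Then
\[
\E[T\mid\mF_t]\le m_0^4+De^{\eta L(s_t)}\sum_{m\ge m_0}(m+1)^4e^{-m^2}.
\]
This is a finite function of $s_t$ that does not depend on $t$, which proves (a).

\medskip
\noindent{\bf Part (b).} Choose $u_0\ge k_0$ so that $De^{\eta(L(s_0)+\nu u)}+1\le\exp(u^{3/2})$ for all $u\ge u_0$. At a restart $u\ge u_0$, Lemma~\ref{lem:step} shows that all $u+1$ estimates have error at most $1$, except with conditional probability $1/(u+1)$. When they do, $k_0$ passes the test by Lemma~\ref{lem:dom}. The selected $k$ then satisfies $k\le k_0$ and $U^k_{n_u}(s_u)\le\exp(u^{3/2})+1$.

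Apply this at $u=u(t)$, which tends to infinity almost surely. With probability tending to one, $u_0\le u\le\sqrt t$ and the estimates at $u$ are accurate. This event is $\mF_u$-measurable, and on it \eqref{eq:it1} gives
\[
\E[\sz{s_t}\mid\mF_u]\le\sigma_{k_0}^{t-\sqrt t}\big(\exp(t^{3/4})+1\big)+2k_0(k_0+1).
\]
The first term again tends to zero, and Markov's inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:oracle}}

Let $x$ be the $i$th expanded state, if there is one. It is determined by earlier samples, and $\|x-s\|\le\nu'(H-1)$ almost surely. Given those samples, its $C$ successors under $a$ are independent with law $p(\cdot|x,a)$. By Hoeffding's inequality, the bound fails for a given $(i,a,j)$ with probability at most $2e^{-2C\epsilon^2}$. Now sum over $i\le(|\mA|C)^H$, $a\in\mA$ and $j<H$.\qed

\subsection{Proof of Lemma~\ref{lem:drift}}

(i) If $L(s)>B$, the increment of $L$ lies in $[-\nu,\nu]$ and has mean at most $-\alpha$. Hoeffding's lemma bounds its exponential moment by $e^{-\eta\alpha+\eta^2\nu^2/2}=\rho$. If $L(s)\le B$, the next value of $L$ is at most $B+\nu$.

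(ii) Let $T$ be the hitting time of $\{L\le B\}$ from $x$. The process $L(s_{t\wedge T})+\alpha(t\wedge T)$ is a nonnegative supermartingale, so $\E T\le L(x)/\alpha$. Take expectations in $\sz{x}\le R+\nu'T$. The second inequality follows from $\eta L\le e^{\eta L}$ and $1\le e^{\eta L}$.

(iii) Iterating (i) gives
\begin{equation}\label{eq:hajek}
\E e^{\eta L(s_t)}\le e^{\eta(L(x)-\alpha t/2)}+\frac{e^{\eta(B+\nu)}}{1-\rho}.
\end{equation}
Let $b=(L(x)-\alpha t/2)_++B+\nu+\eta^{-1}\log\frac1{1-\rho}$. Then $\E e^{\eta(L(s_t)-b)}\le2$, so $\E(L(s_t)-b)_+^q\le2\,q!\,\eta^{-q}\le(2q/\eta)^q$. Minkowski's inequality gives the claim.

(iv) By \eqref{eq:hajek}, Boundedness holds with a sublevel set of $L$ that does not depend on $x$. We may take it to contain $\{L\le B\}$. Recurrence then follows from $\E T\le L(x)/\alpha$.\qed

\subsection{Proof of Lemma~\ref{lem:dom}}

Lemma~\ref{lem:drift}(ii) handles $n=0$ and the first entry of the maximum in \eqref{eq:U}. Since $k\ge De^{\eta(B+\nu)}\ge R$, we have $\{L\le B\}\subseteq\mK_k$. By induction and Lemma~\ref{lem:drift}(i),
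\[
\min_aP_aU^k_{n-1}\le DP_{\bar\pi}e^{\eta L}\le\rho De^{\eta L}+k\one_{\mK_k}.
\]
Finally, $k\ge(1-\rho)^{-1}$ gives $(1+1/k)\rho\le1$, which bounds the second entry.\qed

\subsection{Proof of Lemma~\ref{lem:step}}

Drop the superscript $k$. Induction in \eqref{eq:U} gives $U_j(x)\le2^j(\sz{x}+\nu'j)$. Since $\nu'\le k+t$, Lemma~\ref{lem:oracle} applies to $U_0,\dots,U_{n-1}$ with the constant $M$ of \eqref{eq:par}.

Work on its good event. Let $\err_j$ be the largest value of $|\hat U_j-U_j|$ over states of depth at most $n-j$. At such states, for $j\ge1$,
\[
|\hat P_a\hat U_{j-1}-P_aU_{j-1}|\le\err_{j-1}+\epsilon M.
\]
Thus $\err_0=0$ and $\err_j\le2(\err_{j-1}+\epsilon M)$, so $\err_j\le(2^{j+1}-2)\epsilon M$. In particular $\err_n\le1$, which is the second claim. Also, each $P_aU_{n-1}(s_t)$ is estimated to within $2^n\epsilon M=\frac1{8(k+1)}$. The chosen action is therefore within $\frac1{4(k+1)}$ of the minimum.

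Off the good event the excess is at most $M$, and this happens with probability at most $\frac1{4(k+1)M}$. The expected excess is thus at most $\frac1{2(k+1)}\le\frac{U_n(s_t)}{2(k+1)}$. Adding it to \eqref{eq:Udrift} proves the first claim.\qed

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}

Here $\lesssim$ hides constants depending only on $q,\beta,\kappa,\nu,\nu',|\mA|,d$. The constants $K_0,K_1,K_2\ge1$ have the same dependence. Under $\pi_{q,\beta}$ the state is a time-homogeneous Markov chain. The main step is the following lemma.

\begin{lem}\label{lem:W}
There is $K_0$ such that, with $r_0=K_0\ell^{1/(\beta-1)}$,
\[
\E[W(s_{t+1})\mid s_t=s]\le W(s)-\tfrac12c(s)\qquad\text{whenever }\sz{s}\ge r_0.
\]
\end{lem}

Let $\mK=\{s:\sz{s}<r_0\}$ and $T=\inf\{n\ge0:s_n\in\mK\}$. Summing the drift inequality gives
\begin{equation}\label{eq:sum}
\sum_{n\ge0}\E_x[c(s_n);T>n]\le2W(x)\le2\sz{x}^q.
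\end{equation}
Since $c\ge1$, Recurrence holds for every set containing $\mK$.

We next bound the tail of $T$. Let $\Phi(w,n)=(w^{2/q}+n/q)^{q/2}$, which is increasing and concave in $w$. From $W\le\sz{\cdot}^q$ we get $c\ge W^{1-2/q}$. Also $W\ge1$, and for $w\ge1$ concavity gives
\[
\big(w-\tfrac12w^{1-2/q}\big)^{2/q}\le w^{2/q}-1/q.
\]
By Lemma~\ref{lem:W} and Jensen's inequality, $\Phi(W(s_{n\wedge T}),n\wedge T)$ is therefore a supermartingale. Hence $\P_x(T>n)\le(q/n)^{q/2}\sz{x}^q$. Combining this with \eqref{eq:sum},
\begin{equation}\label{eq:exc}
\P_x(T>n,\ \sz{s_n}>y)\lesssim\sz{x}^q\min\{y^{2-q},n^{-q/2}\}.
\end{equation}

Let $y\ge r_0$. On $\{T\le t,\ \sz{s_t}>y\}$, the last visit to $\mK$ before $t$ occurs at a time $t-n-1$ with $n\ge0$. Then $\sz{s_{t-n}}\le r_0+\nu'$ and $s_{t-n},\dots,s_t\notin\mK$. The Markov property at time $t-n$ and \eqref{eq:exc} give
\[
\P(T\le t,\ \sz{s_t}>y)\lesssim r_0^q\sum_{n\ge0}\min\{y^{2-q},n^{-q/2}\}\lesssim r_0^qy^{4-q},
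\]
where we split the sum at $n=y^2$. So for a suitable $y_0=K_2r_0^{q/(q-4)}$, this probability is at most $(y_0/y)^{q-4}$ for all $y\ge y_0$. Integrating,
\[
\E[\sz{s_t}^m;T\le t]\le qy_0^m\lesssim\ell^{m\chi}\qquad(1\le m\le q-5).
\]
The remaining part satisfies $\E[\sz{s_t}^m;T>t]\le\E[c(s_t);T>t]$, which tends to zero by \eqref{eq:sum}. This proves (a). The case $m=1$ and Markov's inequality give Boundedness, so the policy is stable.

The oracle makes at most $(|\mA|C)^{H+1}$ calls, which gives (b). On $\Z^d$ it expands at most $(2\nu'H+1)^d$ states, so $N_t\le|\mA|C(2\nu'H+1)^d\lesssim\sz{s_t}^{2d+15}$. Part (a) with $m=2d+15$ completes (c).\qed

\subsection{Proof of Lemma~\ref{lem:W}}

Fix $s$ with $r=\sz{s}\ge r_0$. Since $\ell\ge1$ and $\beta\le2$, we have $r\ge K_0\ell$. Put
\[
G(h,a)=h^{q/\beta}+c(s)+P_aJ_{h-1}(s).
\]
Because $W\le(h-1)^{q/\beta}+J_{h-1}$, every $h\ge1$ and $a$ satisfy
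\begin{equation}\label{eq:key}
P_aW(s)\le G(h,a)-c(s).
\end{equation}

\noindent{\bf Step 1: the best horizon is positive.} Let $h_x=\lceil2\kappa\sz{x}/\alpha\rceil$. Since $1/\alpha\le\ell/\nu^2$, we have $h_x\lesssim\ell\sz{x}$. Under $\bar\pi$ from $x$, Lemma~\ref{lem:drift}(iii) and Condition~\ref{c:3} give
\[
(\E\sz{s_t}^q)^{1/q}\lesssim\sz{x}\one\{t<h_x\}+\ell.
\]
By induction on $h$, $J_h(x)$ is at most the expectation of $\sum_{t<h}c(s_t)+J_0(s_h)$ under $\bar\pi$. Therefore
\begin{equation}\label{eq:Jb}
J_h(x)\lesssim\ell\sz{x}^{q-1}+h\ell^{q-2}+\ell^q+\sz{x}^q\one\{h<h_x\}.
\end{equation}
Take $x=s$ and $h=h_s$. Using $\ell\le(r/K_0)^{\beta-1}$ and $\ell\le r/K_0$,
\[
W(s)\lesssim(\ell r)^{q/\beta}+\ell r^{q-1}+r\ell^{q-1}+\ell^q\le\big(K_0^{-q(\beta-1)/\beta}+3K_0^{-1}\big)r^q.
\]
For large $K_0$ this gives $W(s)<r^q$. The minimum in \eqref{eq:J} is then attained neither at $h=0$ nor at $h>r^\beta$, so
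\begin{equation}\label{eq:min}
W(s)=\min_{1\le h\le H,\ a\in\mA}G(h,a).
\end{equation}

\noindent{\bf Step 2: the oracle has small relative error.} For $h\le H\le r^2$, inequality \eqref{eq:Jb} and $\ell\le r$ give $J_h(x)\lesssim\sz{x}^q+r^q$ for all $x$. A successor $x'$ of $x$ has $\sz{x'}\lesssim\sz{x}$. If $\|x-s\|\le\nu'H$, then $\sz{x}\lesssim r^2$, so $\sz{x}^q\lesssim r^4c(x)$. Lemma~\ref{lem:oracle} thus applies to $J_0,\dots,J_{H-1}$ with
\[
M(x)=K_1\big(r^4c(x)+r^q\big),
\]
where $K_1$ does not depend on $K_0$. Take $\epsilon=1/(32K_1r^6)$ and $\zeta=1/(16r^2)\le1/64$. Then $2\epsilon M(x)=\zeta(c(x)+r^{q-4})$.

We claim that on the good event, every $x$ of depth at most $H-h$ satisfies
\begin{equation}\label{eq:rel}
|\hat J_h(x)-J_h(x)|\le\zeta J_h(x)+h\zeta r^{q-4}.
\end{equation}
This is clear for $h=0$. If it holds for $h-1$, then at such an $x$,
\begin{align}
|\hat P_a\hat J_{h-1}-P_aJ_{h-1}|
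&\le\zeta\hat P_aJ_{h-1}+(h-1)\zeta r^{q-4}+\epsilon M\notag\\
&\le\zeta P_aJ_{h-1}+(h-1)\zeta r^{q-4}+2\epsilon M\notag\\
&=\zeta(c+P_aJ_{h-1})+h\zeta r^{q-4}.\label{eq:relQ}
\end{align}
Adding $c$ and minimizing over $a$ in the resulting upper and lower bounds proves \eqref{eq:rel}.

At the root, $hr^{q-4}\le c(s)\le G(h,a)$, so \eqref{eq:relQ} gives $|\hat G-G|\le2\zeta G$. By \eqref{eq:min} and $W(s)\le r^q$, the selected pair satisfies
\[
G(\hat h,\hat a)\le\frac{1+2\zeta}{1-2\zeta}W(s)\le W(s)+5\zeta r^q=W(s)+\tfrac5{16}c(s).
\]
Hence \eqref{eq:key} gives $P_{\hat a}W(s)\le W(s)-\frac{11}{16}c(s)$ on the good event. The right side is nonnegative by \eqref{eq:min}.

\medskip
\noindent{\bf Step 3: failures are negligible.} Every action satisfies $P_aW(s)\le(r+\nu')^q$. We have $2C\epsilon^2\ge r^3/(512K_1^2)$, while $\log\big(2|\mA|H(|\mA|C)^H\big)\lesssim r^2\log r$. Since $r\ge K_0$, a large enough $K_0$ gives
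\[
\delta(H,C,\epsilon)\,(r+\nu')^q\le1\le c(s)/16.
\]
Adding this to the bound of Step 2 proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:3}}\label{app:3}

\noindent{\bf Part (a).} With probability at least $9/10$, a run estimates every $Q^*(s,a)$ to within $\Delta/5$. Optimal actions then lie within $2\Delta/5$ of the largest estimate, and all others lie at least $3\Delta/5$ below it. Such a run votes for $\mA^*(s)$. With $n=\lceil4\log(4\nu/\alpha)\rceil$ runs, Hoeffding's inequality shows that another set wins with probability $\delta'\le e^{-0.32n}\le\alpha/(4\nu)$. When $L(s)>B$, the drift of $L$ is therefore at most
\[
-(1-\delta')\alpha+\delta'\nu\le-\alpha+2\nu\delta'\le-\alpha/2.
\]
So the voting policy itself satisfies Condition~\ref{c:2}, with $\alpha/2$ in place of $\alpha$. It is stable by Lemma~\ref{lem:drift}(iv).

\medskip
\noindent{\bf Part (b).} The family is indexed by $\xi\in\{0,1\}^{\Z_+}$. A state is $(x,n,z)\in\Z_+\times\Z_+\times\{0,1\}$, embedded in $\R^3$ as $(x,\frac1{n+1},z)$, and its reward is $z$. Action $a\in\{0,1\}$ leads to
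\[
\big((x+1-2z')_+,\ n+1,\ z'\big),
\]
where $z'$ is Bernoulli with mean $(1+\alpha)/2$ if $a=\xi_n$ and mean $1/4$ otherwise.

Here $V^*$ equals $z$ plus a constant. So $\xi_n$ is the only optimal action, and the gap is $\gamma(1/4+\alpha/2)$. For $x\ge1$, the function $L=x$ has drift $-\alpha$ under that action and drift $1/2$ under the other. At $x=0$ both drifts are larger. The stated conditions follow.

Start from $(0,0,0)$. Let $Y_n$ count the calls made before $a_n$ is chosen at states with clock value $n$. Then $\sum_{n<T}Y_n\le\sum_{t<T}N_t$. Let $\xi'$ be $\xi$ with bit $n$ flipped. Up to the choice of $a_n$, only these $Y_n$ calls distinguish $\xi$ from $\xi'$. Two Bernoulli laws with means in $[1/4,3/4]$ have relative entropy at most $\frac12\log3<1$. By the chain rule, the two histories have relative entropy at most $\E_\xi Y_n$.

The Bretagnolle--Huber inequality \cite[Theorem~14.2]{LS} states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. Hence
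\[
\P_\xi(a_n\ne\xi_n)+\P_{\xi'}(a_n\ne\xi'_n)\ge\tfrac12e^{-\E_\xi Y_n}.
\]
Now let the bits of $\xi$ be independent and uniform. Averaging over $\xi$ and $n<T$, Jensen's inequality gives $\sum_{n<T}\P(a_n\ne\xi_n)\ge Te^{-N}/4$. Consequently
\[
\E x_T\ge-\alpha T+\tfrac12\sum_{n<T}\P(a_n\ne\xi_n)\ge T\big(e^{-N}/8-\alpha\big).
\]
If the policy is stable for every $\xi$, then $x_T/T\to0$ in probability for every $\xi$. Since $0\le x_T\le T$, bounded convergence gives $\E x_T/T\to0$. Thus $e^{-N}\le8\alpha$.\qed

\section{Proof of Theorem~\ref{thm:4}}\label{app:4}

\noindent{\bf The family.} Let $m$ be a large integer, chosen below. Let $\xi$ assign a bit to each finite binary word. Define a \emph{debt} $\Lambda$ and a \emph{height} $g$ on words by $\Lambda(\emptyset)=m$ and
\[
\Lambda(wa)=\begin{cases}(\Lambda(w)-1)_+,&a=\xi(w),\\ \Lambda(w)+3,&a\ne\xi(w),\end{cases}
\qquad g(w)=\min\{m+|w|,\ 2\Lambda(w)\}.
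\]
A state is $(y,w,z)$, where $y\in\Z_+$, $w$ is a word or the symbol $*$, and $z\in\{0,1\}$. Its reward is $z$. We embed it in $\R^3$ as $(y/(128K),\iota(w),z)$, for a fixed injection $\iota$ into $[0,1]$. Neither the state space nor the reward depends on $\xi$.

Call a state \emph{live} if $w\ne*$ and $y=g(w)$. From a live state, action $a$ leads to $(g(wa),wa,z')$. Here $z'$ is Bernoulli with mean $e^{-m-|w|}$ if $a=\xi(w)$, and $z'=0$ otherwise. From any other state, both actions lead to $((y-1)_+,*,0)$.

On live states, $V^*$ equals $z$ plus a function of $|w|$. Hence $\xi(w)$ is the only optimal action there, with gap $\gamma e^{-m-|w|}$. Put $L=\Lambda(w)$ on live states and $L=y$ on the others. No transition joins the two classes. Under $\pi^*$, $L$ falls by one whenever it is positive. Under any action, $L$ changes by at most $3$ and $y$ by at most $6$, so we may take $\nu'=2$. Finally, $g/2\le\Lambda\le3g$, which gives Condition~\ref{c:3} with $\kappa=384K$.

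\medskip
\noindent{\bf A masked run.} Let the bits $\xi(w)$ be independent and uniform, and start from $(m,\emptyset,0)$. Write $w_t=a_0\cdots a_{t-1}$, and write $v\succeq w$ if $w$ is a prefix of $v$. We couple the true run with a \emph{masked} run that uses the same $\xi$ and the same random numbers.

At time $t$, the masked run treats the real transition, and each call $((y,v,z),a)$ with $v\succeq w_t$, as if
\begin{equation}\label{eq:mask}
g(v)=m+|v|,\qquad g(va)=m+|v|+1,\qquad z'=0.
\end{equation}
It answers all other calls truthfully. Its state at time $t$ is $(m+t,w_t,0)$, so the norm grows linearly. The two runs agree as long as \eqref{eq:mask} is correct each time it is used.

A truthful answer at $v$ depends on $\xi$ only at prefixes of $v$, and none of these extends $w_t$. Let $\mG_w$ be generated by the random numbers and by the bits $\xi(v)$ with $v\not\succeq w$. By induction on $t$, for $|w|=t$ the event $\{w_t=w\}$ in the masked run is $\mG_w$-measurable. On that event, so are all calls and actions up to and including time $t$.

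\medskip
\noindent{\bf The mask is rarely wrong.} Fix $t$ and $i$. Let $va$ be the word in the $i$th use of \eqref{eq:mask} at time $t$ in the masked run, or $w_t0$ if there is no such use. Extend it by zeros to an infinite word $\omega$.

The indicators of $\omega_{j+1}=\xi(\omega_1\cdots\omega_j)$, for $j\ge0$, are independent fair bits. For $j<t$, this holds because $\mG_{w_j}$ determines $a_j$ and the earlier indicators, while $\xi(w_j)$ remains uniform. For $j\ge t$, it holds because $\mG_{w_t}$ determines $\omega$ and the first $t$ indicators, while the labels along the rest of $\omega$ remain independent and uniform.

It follows that $\Lambda(\omega_1\cdots\omega_n)\ge m+n+2S_n$ for a simple symmetric random walk $S_n$. By Hoeffding's inequality,
\[
\P\big(g(\omega_1\cdots\omega_n)\ne m+n\big)\le\P\big(S_n<-(m+n)/4\big)\le e^{-(m+n)/32}.
\]
Both $v$ and $va$ are prefixes of $\omega$ of length at least $t$. Sum over $n\ge t$, and add $e^{-m-t}$ for the possibility that $z'=1$. This use of \eqref{eq:mask} is then wrong with probability at most $34e^{-(m+t)/32}$.

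In the masked run, $\max_{u\le t}\sz{s_u}\le4+(m+t)/(128K)$. So \eqref{eq:mask} is used at most $N_t+1\le2e^{4K+(m+t)/64}$ times at time $t$. The two runs therefore ever differ with probability at most
\[
68\,e^{4K}\sum_{t\ge0}e^{-(m+t)/64},
\]
which is below $1/2$ for large $m$. This bound is an average over $\xi$. Hence for some fixed $\xi$, with probability at least $1/2$ the true state is $(m+t,w_t,0)$ for all $t$. On that MDP, Boundedness fails for every $\theta<1/2$.\qed

\end{document}
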